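# Lifelong Best-Arm Identification when the Winner Stays: Near-Optimality without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study chains of fixed-budget A/B tests in which the winner of each test faces a new challenger drawn from an unknown prior. Our main result is a single algorithm, using no information on the prior, whose Lifelong Error over $m$ tests is within a factor $\mathrm{polylog}(m)$ and an additive term $\mathrm{polylog}(m)/m$ of that of the best policy that knows the prior. This holds for every atomless prior and every budget. For Gaussian priors we show that the optimal Lifelong Error is $m^{-1/(2-\rho)+o(1)}$, where $\rho\in(0,1)$ is the share of the prior variance that one test resolves. The Bayes decision rule with the correct prior is polynomially worse. We compute the exact exponent of a rule that inflates the prior variance, and show that one particular misspecified variance attains the optimal exponent.

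## 1 Introduction

In an A/B testing programme, the winner of one test is the control of the next. Anonymous [2023] use this process to motivate *Lifelong Best-Arm Identification* (BAI) and its metric, the Lifelong Error. Their analysis covers independent tasks. They simulate the dependent process, which they call a martingale of testing problems, and leave its theory open, along with the problem of keeping the chain stable.

The dependence changes the problem. A good incumbent makes all later tests easy, so the Lifelong Error can tend to zero although the budget per test is fixed. To find such an incumbent, the learner must switch on weak evidence, and each switch discards the previous incumbent for good. The right trade-off depends on the far tail of the prior, and the learner is never told which of its decisions were wrong. We ask two questions:

1. What does it cost to know nothing about the prior?
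2. How fast can the Lifelong Error vanish, and how does a misspecified prior change the rate?

For (1), we show that the cost is at most polylogarithmic, uniformly over all atomless priors (Theorem 1). Our algorithm, TENUREELIM, competes with the optimal $m$-step policy for the true prior, and the same bound controls its number of switches. For (2), we find the optimal exponent in the Gaussian model (Theorem 2). Deciding by the correct posterior misses this exponent, while a suitably misspecified prior attains it.

**Notation** We write $[k]=\{1,\dots,k\}$, $x\wedge y=\min(x,y)$, and $\bar\Phi$ for the standard Gaussian tail function. The letter $C$ denotes a constant that may change from line to line. It is universal except in Appendix B.

## 2 Problem setting

The arm means $\theta_0,\theta_1,\dots$ are i.i.d. from an atomless distribution $P$ on $\mathbb R$. A pull of arm $i$ returns an independent $\mathcal N(\theta_i,\sigma^2)$ reward, with $\sigma$ known. There are $m\ge2$ phases, and arm $0$ is the first *incumbent*.

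In phase $s$, arm $s$ is the *challenger*. The learner makes $n$ pulls, divided adaptively between the incumbent and the challenger, and selects one of the two, $J_s$. This arm is the next incumbent and the other is lost. Policies may be randomised and may use the whole history. This is the process of Anonymous [2023, Section 5.3], with their two Gaussian arm distributions replaced by one arbitrary distribution.

**Lifelong Error** Let $X_s$ be the mean of the incumbent at the start of phase $s$. The phase is an *error* if $\theta_{J_s}<\max(X_s,\theta_s)$, and a *switch* if $J_s=s$. Let $M$ and $S$ be the numbers of errors and switches. We set

$$\mathcal{LE}(\pi,m;P)=\frac{\mathbb E[M]}{m},\qquad \mathcal{LE}^*(m;P)=\inf_\pi\mathcal{LE}(\pi,m;P).$$

The infimum is over all policies, including those designed for $P$ and $m$.

**Ranks and signals** The *rank* of $x$ is $u(x)=P((x,\infty))$. We write $\bar u=u+1/m$ and $U=\sum_{s\le m}u(X_s)$. The *signal* $Y_s$ is the average of the first $n$ rewards of arm $s$. For a generic mean and signal $(\theta,Y)$, let $a(y)=\mathbb P(Y>y)$. Then $a(Y)$ is uniform on $[0,1]$.

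**Gaussian case** When $P=\mathcal N(\mu_*,\sigma_*^2)$, we set $\rho=n\sigma_*^2/(n\sigma_*^2+\sigma^2)$. To study misspecification we use a policy $\pi_\kappa$ whose prior is $\mathcal N(\mu_*,\kappa\sigma_*^2)$. It keeps each new incumbent for $\lceil\log^2m\rceil$ phases, pulls only that arm, and computes the average $\hat x$ of these rewards. It then pulls only challengers, and switches to the first whose posterior mean under its prior exceeds $\hat x$.

## 3 TenureElim

We rescale rewards so that $\sigma^2/n=1$, and set

$$L=\lceil10\log(2m)\rceil,\quad R=\lceil\log_9m\rceil,\quad \Delta_r=\frac{3^{-r}}{4\sqrt L},\quad \varepsilon_r=\frac{\Delta_r}{16},\quad N_r=\frac{2L}{\varepsilon_r^2}=2^{13}L^29^r .$$

**Algorithm 1** TENUREELIM

**Input:** $n,\sigma,m$. Perform one *run* for each $B=1,2,4,\dots$ until phase $m$. A run discards all earlier data, sets $y=b_1=\dots=b_R=-\infty$, and repeats the following steps $B$ times.

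1. *Search.* In each phase pull only the challenger. Switch to the first challenger whose signal exceeds $y$.
2. *Climb.* For each *rung* $r=1,\dots,R$:
   - Keep the incumbent for $N_r$ phases, pulling only it. Let $\hat x$ be the average of these rewards.
   - With probability $1\wedge(9^r\hat u/B)$, where $\hat u$ is given by Eq. (1), *raise* the bars: $b_j\leftarrow\max(b_j,\hat x+2\varepsilon_r)$ for all $j\ge r$.
   - If $\hat x+2\varepsilon_r\le b_r$, declare the incumbent *dismissed at rung $r$* and go to step 3.

   An incumbent that passes all rungs is kept until the end.
3. *Calibrate.* Keep the dismissed incumbent for $N_r$ more phases, pulling only challengers. Set $y$ to the second largest of their signals.

The higher an incumbent climbs, the rarer the signal needed to replace it. The parameter $B$ is a guess of the number of errors that the learner can afford. Up to logarithms, keeping an incumbent of mean $x$ for one more rung costs $9^ru(x)$ errors. The bar is raised with probability proportional to an estimate of this cost.

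**Estimating the rank.** Let $y_s$ be the threshold in search phase $s$. The *exposure* is $D(z)=\sum_s\bar\Phi(y_s-z)$, summed over the search phases of the current run so far. It is nondecreasing in $z$, and $D\ge1$ because the first threshold is $-\infty$. At rung $r$, let $Q$ be the set of earlier incumbents of the run that were dismissed at a rung $\ge r-1$ and whose last estimate satisfies $\hat x_i\ge\hat x-4\varepsilon_r$. We use the inverse-propensity estimate

$$\hat u=\frac{2L}{D(\hat x)}+\sum_{i\in Q}\frac1{D(\hat x_i)}.\tag{1}$$

## 4 Analysis

### 4.1 Main results

**Theorem 1** *There is a universal constant $C$ such that, for all $n\ge1$, $\sigma>0$, $m\ge2$ and every atomless $P$, TENUREELIM satisfies*

$$\mathcal{LE}(\pi^{\rm TE},m;P)\le C\log^{10}(2m)\Big(\mathcal{LE}^*(m;P)+\frac1m\Big).$$

*The same bound holds for its switching frequency $\mathbb E[S]/m$. A version that does not know $m$ satisfies both bounds with $\log^{11}$ in place of $\log^{10}$.*

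There is no condition on the tails, support or smoothness of $P$, and $P$ may depend on $m$. The bound on switches shows that the guarantee survives any bounded switching cost.

**Theorem 2** *Fix $n,\sigma$ and $P=\mathcal N(\mu_*,\sigma_*^2)$, and let $m\to\infty$.*

*(a) The optimal Lifelong Error is $\mathcal{LE}^*(m;P)=m^{-1/(2-\rho)+o(1)}$.*

*(b) Suppose that a policy always selects the arm with the larger posterior mean, given the true prior and all past data. Whatever its sampling rule, its Lifelong Error is at least $m^{-\rho-o(1)}$.*

*(c) Fix $\kappa$ and let $\eta=\rho\kappa^2/(1-\rho+\kappa\rho)^2$. If $\rho<\eta<1$, then*

$$\mathcal{LE}(\pi_\kappa,m;P)=m^{-\min\left\{\eta,\ \frac{1-\eta}{1-\rho}\right\}+o(1)}.$$

*In particular, the unique $\kappa>1$ with $\eta=1/(2-\rho)$ attains the exponent in (a).*

**Remark 1** *The decision rule in (b) minimises the conditional error probability of each phase. It loses at least $(1-\rho)^2/(2-\rho)$ in the exponent. So TENUREELIM, without a prior, is polynomially better than this rule with the true prior. As $\rho\to0$, the optimal exponent tends to $1/2$, while that of the Bayes rule tends to $0$.*

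Theorem 2 is proved in Appendix B.

### 4.2 Proof of Theorem 1

We compare both TENUREELIM and the optimal policy with a relaxed problem, in which the mean of the incumbent is revealed but a charge is paid for the information. The lemmas are proved in Appendix A. The first replaces errors by ranks and switches.

**Lemma 1** *Every policy satisfies $\mathbb E[M]\le\mathbb E[U+S]\le CL(1+\mathbb E[M])$.*

**Charges.** For $r\in[R]$, partition $\mathbb R$ into cells $I=[I^-,I^+)$ of length $\Delta_r$. Put $\tilde I=[I^--\Delta_r,I^+)$ and $w(I)=\bar u(I^--\Delta_r)P(\tilde I)$. For $x\in I$, define

$$c_r(x)=\frac{9^r\,w(I)}{P([x,I^+))},$$

with $c_r(x)=\infty$ if the denominator vanishes. The function $c_r$ is nondecreasing on each cell, and

$$c_r(x)\ge9^ru(x-\Delta_r).\tag{2}$$

The motivation is that arms in $\tilde I$ cannot be told apart within $9^r$ phases. A policy that keeps the arms of $[x,I^+)$ for that long also keeps their neighbours, and $c_r$ charges the total cost to the intended arms. Set $K_r=1+\sum_{j=1}^rc_j$, so that $K_0=1$.

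**The relaxed problem.** Let $\gamma=1-1/m$. For a bounded nonincreasing $V\ge0$ and $\alpha\in[0,1]$, set

$$\Omega_V(\alpha)=\frac{\gamma\,\mathbb E[V(\theta)\mathbf 1\{a(Y)\le\alpha\}]}{1-\gamma+\gamma\alpha}.$$

If a search with threshold $y$ lasts $T$ phases and ends with an arm of mean $\theta'$, summing a geometric series gives

$$\mathbb E[\gamma^TV(\theta')]=\Omega_V(a(y)).\tag{3}$$

Gaussian noise has monotone likelihood ratios, so $\mathbb E[V(\theta)\mid Y=y]$ is nonincreasing in $y$. Hence $\Omega_V$ is nondecreasing: it is the product of the nondecreasing functions $\mathbb E[V(\theta)\mid a(Y)\le\alpha]$ and $\gamma\alpha/(1-\gamma+\gamma\alpha)$.

Let $a_r=9^{-r}$ for $0\le r<R$, and $a_R=0$. Define $V$ by

$$V(x)=\inf_{z\le x}\ \min_{0\le r\le R}\big\{K_r(z)+\Omega_V(a_r)\big\}.\tag{4}$$

The right-hand side is a $\gamma$-contraction, in supremum norm, on bounded nonnegative nonincreasing functions. So $V$ exists and is unique. Write $\omega_r=\Omega_V(a_r)$ and $v=\sup V$. Taking $r=0$ gives $v\le1+\gamma\,\mathbb E V(\theta)$, and therefore

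$$1\le v\le m,\qquad \mathbb EV(\theta)\ge v-1.\tag{5}$$

**Lemma 2** *Every policy satisfies $v\le CL^2(1+\mathbb E[U+S])$.*

In the next two lemmas, a run with parameter $B$ is followed for at most $m$ phases from its start.

**Lemma 3** *The expected contribution of the run to $U+S$ is at most $CL^4B$.*

**Lemma 4** *The run ends within $m$ phases with probability at most $CL^3v/B+1/8$.*

**Proof of Theorem 1:** Each run starts with a forced switch, so Lemmas 3 and 4 hold conditionally on the earlier runs. For a suitable $B_*=CL^3v$, each run with $B\ge B_*$ ends with probability at most $1/4$. Since $B$ doubles from one run to the next, TENUREELIM satisfies

$$\mathbb E[U+S]\le CL^4B_*\Big(1+\sum_{j\ge0}2^j4^{-j}\Big)\le CL^7v.$$

Lemmas 1 and 2, applied to an arbitrary policy, give $v\le CL^3(1+m\,\mathcal{LE}^*(m;P))$. Both $\mathbb E[M]$ and $\mathbb E[S]$ are at most $\mathbb E[U+S]$, which proves the two bounds.

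If $m$ is unknown, run the algorithm on consecutive blocks of lengths $2,4,8,\dots$. At most $\log_2(m+1)$ blocks start by phase $m$, each of length at most $m+1$. The quantity $m\,\mathcal{LE}^*(m;P)$ is nondecreasing in $m$ and grows by at most $1$ per phase. Summing over the blocks therefore costs one more logarithm. □

**Remark 2** *The proof also characterises the optimum. For every atomless prior, $1+m\,\mathcal{LE}^*(m;P)$ equals the value $v$ of Eq. (4) up to polylogarithmic factors.*

## 5 Example of a sequential A/B testing problem

The simulation of Anonymous [2023] uses $n=10$, $\sigma^2=10^{-1}$ and $\sigma_*^2=10^{-2}$, which gives $\rho=1/2$. With these values in our model, Theorems 1 and 2 give the following asymptotic rates, up to factors $m^{o(1)}$.

| Policy | Lifelong Error |
|---|---|
| Bayes decisions with the true prior, any sampling rule | at least $m^{-1/2}$ |
| $\pi_\kappa$ with $\kappa=(1+\sqrt3)/2\approx1.37$ | $m^{-2/3}$ |
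| $\pi_\kappa$ with $\kappa=2$ | $m^{-2/9}$ |
| TENUREELIM | $m^{-2/3}$ |
| Optimal policy for the true prior | $m^{-2/3}$ |

The two terms in Theorem 2(c) correspond to the two kinds of error. With too little inflation, the chain settles on an incumbent that too many challengers beat. With too much, it keeps discarding good incumbents.

## 6 Related Work

Bayesian fixed-budget BAI was introduced by Atsidakou et al. [2022]. Anonymous [2023] and Nguyen et al. [2025] bound the cost of a misspecified Gaussian prior in that setting. Kveton et al. [2021], Simchowitz et al. [2021] and Azizi et al. [2022] learn a prior across bandit tasks. In all these works, a decision does not affect the next task. Feit and Berman [2019] optimise a single test between an incumbent and a challenger, and Schmit et al. [2019] minimise the time to a discovery in a stream of candidates.

The closest technical work is on bandits with infinitely many arms [Berry et al., 1997]. Li et al. [2018], Aziz et al. [2018] and Pilliat [2025] adapt to an unknown reservoir distribution when only the quality of a recommended arm matters. Katehakis et al. [2026] solve a search problem with two known types of arm, and Assadi and Wang [2020] study selection with memory for one arm. In these models a candidate can be sampled at length without giving up the best arm so far. Here a challenger gets at most $n$ pulls unless it replaces the incumbent, and every phase of exploration counts in the loss. For cumulative regret, de Heide et al. [2021] show that adapting to an unknown proportion of optimal arms is impossible, in contrast with Theorem 1. The noisy secretary problem [Krieger and Samuel-Cahn, 2012] has noisy signals and no recall, but only one selection. We know of no earlier rate, or comparison with the optimal policy, for the Lifelong Error of the chain.

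We borrow several tools. The rungs come from successive halving [Karnin et al., 2013, Li et al., 2018], and Eq. (1) follows Horvitz and Thompson [1952]. We use the independence of records [Rényi, 1962] and Gaussian hypercontractivity [Nelson, 1973]. The qualitative principle that a far-sighted agent should favour uncertain alternatives is classical [Gittins, 1979, Jovanovic, 1979].

## 7 Conclusion

When the winner of each test is carried over, knowledge of the prior is worth at most polylogarithmic factors. In the Gaussian model, planning across tests is worth a polynomial factor, and inflating the prior variance recovers the optimal exponent. Two directions remain open.

**Practical constants.** The constants and logarithmic powers in TENUREELIM are large, and we make no claim about its performance at moderate horizons. We do not know whether a constant factor is achievable in Theorem 1.

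**Other chains.** Our proofs assume Gaussian rewards with known variance and i.i.d. challengers from one atomless prior. They do not cover ties, or challengers whose distribution depends on the incumbent.

## A Detailed proofs for Theorem 1

### A.1 Preliminaries

**Proof of Lemma 1:** Let $G=\#\{s:\theta_s>X_s\}$, so that $\mathbb EG=\mathbb EU$. Let $S'$ count the switches that are not errors. Almost surely $G+S=M+2S'$, which gives the first inequality.

The errors cut $[m]$ into at most $M+1$ error-free stretches. In a stretch starting at phase $t$, every switch occurs at a record of the sequence $\theta_t,\dots,\theta_m$. The record indicators of an atomless i.i.d. sequence are independent with means $1,1/2,1/3,\dots$ [Rényi, 1962]. So the number $\varrho_t$ of records satisfies $\mathbb E2^{\varrho_t}\le m+1$. By Markov's inequality and a union bound, $\max_t\varrho_t\le4\log_2(m+1)$ except with probability $m^{-2}$. Hence $\mathbb ES'\le4\log_2(m+1)(1+\mathbb EM)+1$. □

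**Lemma 5** *Let $\xi,\xi'$ be Gaussian vectors with identity covariance whose means are at distance $\delta\le1/(2\sqrt L)$. For every measurable $\phi$ with values in $[0,1]$, $\mathbb E\phi(\xi')\le e\,\mathbb E\phi(\xi)+e^{-L}$.*

**Proof:** Under the law of $\xi'$, the log-likelihood ratio is $\mathcal N(\delta^2/2,\delta^2)$. It exceeds $1$ with probability at most $\exp(-(7/8)^2/(2\delta^2))\le e^{-L}$. □

**Describing an arbitrary policy.** Give each arm its own stream of rewards. Let $\mathcal G_s$ be generated by the random seed of the policy and by the means and streams of arms $0,\dots,s-1$. The decision in phase $s$ depends only on these and on the first $n$ rewards of arm $s$. By sufficiency of $Y_s$,

$$\mathbb P(J_s=s\mid\mathcal G_s,\theta_s,Y_s)=\phi_s(Y_s)\tag{6}$$

for a $\mathcal G_s$-measurable function $\phi_s$ with values in $[0,1]$. We write $\alpha_s=\mathbb P(J_s=s\mid\mathcal G_s)$.

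### A.2 Proof of Lemma 2

*Step 1: one phase.* Since $\mathbb E[V(\theta)\mid Y]$ is nonincreasing in $Y$, Eq. (6) gives

$$\mathbb E[V(\theta_s)\mathbf 1\{J_s=s\}\mid\mathcal G_s]\ge\mathbb E[V(\theta)\mathbf 1\{a(Y)\le\alpha\}]\big|_{\alpha=\alpha_s}.$$

With $\lambda_s=1-\gamma+\gamma\alpha_s\le1/m+\alpha_s$, it follows that

$$V(X_s)-\gamma\,\mathbb E[V(X_{s+1})\mid\mathcal G_s]\le\lambda_s\big(V(X_s)-\Omega_V(\alpha_s)\big).$$

Let $r$ be the smallest index with $a_r\le\alpha_s$, and write $\tilde c_j=c_j\wedge m$. Then $\Omega_V(\alpha_s)\ge\omega_r$. Eqs. (4) and (5) give $V(X_s)-\omega_r\le1+\sum_{j=1}^r\tilde c_j(X_s)$. For $j\in[R]$, we have $j\le r$ exactly when $\alpha_s<9^{1-j}$.

Multiply by $\gamma^{s-1}$, take expectations and sum over $s\le m$. The left side telescopes. Using Eq. (5) and $\gamma^m\le1/e$, we obtain

$$v-1-\frac ve\le1+\mathbb ES+\sum_{j=1}^RE_j,\qquad E_j=\mathbb E\sum_{s\le m}\lambda_s\mathbf 1\{\alpha_s<9^{1-j}\}\tilde c_j(X_s).\tag{7}$$

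*Step 2: grouping phases by arm.* Let $H_i$ be the number of phases $s\le m$ that start with arm $i$ as incumbent. Since $9^{j-1}<m$, each of the first $9^j$ such phases contributes at most $18\cdot9^{-j}\tilde c_j(\theta_i)$ to the sum defining $E_j$.

In the later phases, bound $\lambda_s$ by $1/m+\alpha_s$, and replace $\alpha_s$ by $\mathbf 1\{J_s=s\}$ inside the expectation. Arm $i$ is replaced at most once, so these phases contribute at most $2\,\mathbb E[\mathbf 1\{H_i>9^j\}\tilde c_j(\theta_i)]$. Thus

$$E_j\le20\int T_j\,9^{-j}\tilde c_j\,dP,\qquad T_j(x)=\sum_{i=0}^{m-1}\mathbb E[H_i\wedge9^j\mid\theta_i=x].$$

Here $T_j(x)$ is defined for every real $x$ by running the policy with $\theta_i=x$. Note that $\int T_j\bar u\,dP\le\mathbb EU+1$.

The variable $H_i\wedge9^j$ is at most $m$, and depends on arm $i$ only through its first $n9^j$ rewards. Changing $\theta_i$ by at most $2\Delta_j$ moves the mean of this standardised vector by at most $2\Delta_j3^j=1/(2\sqrt L)$. By Lemma 5 and $m^2e^{-L}\le1$,

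$$T_j(x)\le eT_j(x')+1\qquad\text{whenever }|x-x'|\le2\Delta_j.\tag{8}$$

*Step 3: integrating over a cell.* Let $I$ be a cell of length $\Delta_j$ with $P(I)>0$. The map $x\mapsto P([x,I^+))$ sends the restriction of $P$ to $I$ to Lebesgue measure on $(0,P(I))$. Also $P(I)\le m\,w(I)$. So

$$\int_I9^{-j}\tilde c_j\,dP\le\int_0^{mw(I)}\Big(m\wedge\frac{w(I)}p\Big)dp=(1+2\log m)\,w(I).$$

Since $P$ is atomless, $\int_{\tilde I}u\,dP=\frac12P(\tilde I)\big(u(I^--\Delta_j)+u(I^+)\big)$. Hence $w(I)\le2\int_{\tilde I}\bar u\,dP$. With Eq. (8), this gives

$$\int_IT_j\,9^{-j}\tilde c_j\,dP\le CL\int_{\tilde I}(eT_j+1)\bar u\,dP.$$

Each point lies in two of the sets $\tilde I$. Summing over cells yields $E_j\le CL(1+\mathbb EU)$. Substituting in Eq. (7), with $R\le L$, proves the lemma. □

### A.3 Regular runs

Fix a run and number the phases from its start. An *incumbent of the run* is an arm to which the run switches. Let $\nu(I)$ be the number of incumbents of the run so far whose mean lies in $I$. We call the run *regular* until the first time that one of the following fails.

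- **(R1)** Every estimate made at a rung $r$ is within $\varepsilon_r$ of the true mean.
- **(R2)** Every threshold calibrated after a dismissal at a rung $r$ satisfies $a(y)\le9^{-r}$.
- **(R3)** For every interval $I$, $\ \frac12\int_ID\,dP-L\le\nu(I)\le2\int_ID\,dP+L$.

**Lemma 6** *The run becomes irregular within $m$ phases with probability at most $1/(8m)$. While it is regular:*

*(i) Once an incumbent of mean $x$ is dismissed at rung $r$, no later incumbent of mean at most $x$ starts rung $r+2$.*

*(ii) For an incumbent of mean $x$ at rung $r$,*

$$\frac{u(x)}6\le\hat u\le6\,u(x-\Delta_r/2)+\frac{15L}{D(x)}.$$

**Proof:** Each estimate violates (R1) with probability at most $2e^{-L}$. A violation of (R2) requires one half of the $N_r$ calibration signals to contain no signal with $a(Y)\le9^{-r}$. This has probability at most $2e^{-N_r9^{-r}/2}\le2e^{-L}$.

For a fixed $I$, the counting process $\nu(I)$ has compensator $\Lambda=\int_ID\,dP$. So $e^{\nu(I)-2\Lambda}$ and $e^{\Lambda/2-\nu(I)}$ are supermartingales, and each ever exceeds $e^{L-4}$ with probability at most $e^{4-L}$. Split $\mathbb R$ into $m$ intervals of mass $1/m$, and apply this to all unions of consecutive pieces. Each piece has compensator at most $1$, so approximating any interval from inside and outside gives (R3). The total failure probability is at most $4me^{-L}+2m^2e^{4-L}\le1/(8m)$.

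(i) The bars are nondecreasing in time and in the rung index. After the dismissal, $b_{r+1}\ge b_r\ge x+\varepsilon_r$. A later incumbent of mean at most $x$ that completes rung $r+1$ has $\hat x+2\varepsilon_{r+1}\le x+3\varepsilon_{r+1}=x+\varepsilon_r$, and is dismissed.

(ii) By (i), every earlier incumbent of mean at least $x$ was dismissed at a rung $\ge r-1$. Estimates at these rungs are accurate to $3\varepsilon_r$. Hence $Q$ contains every earlier incumbent of mean at least $x$, and none of mean below $x-8\varepsilon_r=x-\Delta_r/2$.

Let $F(z)=\int_{[z,\infty)}D^{-1}d\nu$. Since $1/D$ is nonincreasing, $F(z)$ is the integral over $t\in(0,1/D(z))$ of the $\nu$-measure of the interval $\{z'\ge z:1/D(z')>t\}$. Integrating (R3) gives

$$\frac{u(z)}2-\frac L{D(z)}\le F(z)\le2u(z)+\frac L{D(z)}.$$

By Lemma 5 and $D\ge1$, we have $D(z')\le3D(z)$ whenever $|z-z'|\le1/(2\sqrt L)$. The current incumbent contributes $1/D(x)$ to $F(x)$. Therefore

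$$\frac13\Big(\frac{2L-1}{D(x)}+F(x)\Big)\le\hat u\le3\Big(\frac{2L}{D(x)}+F(x-\Delta_r/2)\Big).$$

The last two displays give (ii). □

### A.4 Proof of Lemma 3

The run makes at most $B$ switches. It remains to bound its contribution to $U$. The first phase, the incumbents of rank at most $1/m$, and the event of irregularity together contribute at most $3$ in expectation.

Assign every phase after the first to the last rung started by its incumbent. After a calibration on $N_r$ signals, $a(y)$ has law $\mathrm{Beta}(2,N_r-1)$. So the following search has mean length $\mathbb E[1/a(y)]=N_r$. Also $m\le N_R$. Thus, given that an incumbent of mean $x$ starts rung $r$, the phases assigned to this rung contribute at most $3N_ru(x)$ in expectation. In particular, rungs $1$ and $2$ contribute at most $CL^2B$ in total.

Fix $r\ge3$ and $0\le k\le\log_2m$, and set

$$\Gamma_k=\{x:2^{-k-1}<u(x)\le2^{-k}\},\qquad q=\frac{9^{r-2}2^{-k-2}}{6B}.$$

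We claim that the expected number of incumbents in $\Gamma_k$ that start rung $r$ while the run is regular is at most $2/q$.

By Lemma 6(ii), an incumbent in $\Gamma_k\cup\Gamma_{k+1}$ that is at rung $r-2$ of a regular run causes a raise with probability at least $1\wedge q$. A raise forces its dismissal. This proves the claim if $q\ge1$.

Suppose that $q<1$. Call a search phase *early* if, at its start, the run is regular and no incumbent in $\Gamma_{k+1}$ has been dismissed at a rung $\le r-2$. After a switch to an arm in $\Gamma_{k+1}$, another early phase occurs with probability at most $1-q$. So early phases produce at most $1/q$ switches to $\Gamma_{k+1}$ in expectation.

Now $P(\Gamma_k)=2P(\Gamma_{k+1})$, the set $\Gamma_k$ lies below $\Gamma_{k+1}$, and $\bar\Phi(y-x)$ is nondecreasing in $x$. In every search phase, a switch to $\Gamma_k$ is thus at most twice as likely as a switch to $\Gamma_{k+1}$. Finally, by Lemma 6(i), an incumbent in $\Gamma_k$ that starts rung $r$ in a regular run was selected in an early phase. The claim follows.

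The pair $(r,k)$ therefore contributes at most $3N_r2^{-k}\cdot2/q\le CL^2B$. There are at most $L^2$ pairs. □

### A.5 Proof of Lemma 4

We first extract from Eq. (4) the rung $\ell(x)$ that an incumbent of mean $x$ should pass.

**Lemma 7** *There is a nondecreasing function $\ell:\mathbb R\to\{0,\dots,R\}$ with the following properties. Set $d(x)=V(x)-\omega_{\ell(x)}$ and $\beta_r=\inf\{x:\ell(x)\ge r\}\in[-\infty,\infty]$. Then $d\ge1/2$, and $9^ru(\beta_r-\Delta_r)\le v$ for all $r\in[R]$. Moreover, for every bounded nondecreasing $g\ge0$,*

$$\sum_{r=1}^R9^r\int_{x\ge\beta_r-\Delta_r/2}u(x-\Delta_r/2)\,g(x)\,P(dx)\le2\int d(x)\,g(x)\,P(dx).\tag{9}$$

**Proof:** Call a pair $(z,r)$ *good* if $K_r(z)+\omega_r\le V(z)+1/4$. For any $x$, Eq. (4) provides $z\le x$ and $r$ with $K_r(z)+\omega_r\le V(x)+1/4$. This pair is good because $V(x)\le V(z)$. Let $\ell=\ell(x)$ be the largest index such that $(z',\ell)$ is good for some $z'\le x$. Then $r\le\ell$, and

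$$K_\ell(z')+\omega_\ell\le V(z')+\tfrac14\le K_r(z')+\omega_r+\tfrac14.$$

Let $A_j=\{x:\ell(x)\ge j\}$, and for $x\in A_j$ put $\underline c_j(x)=\inf\{c_j(t):t\in A_j,\ t\le x\}$. Since $z\in A_r$ and $z'\in A_\ell$, we obtain

$$d(x)\ge K_r(z)+K_\ell(z')-K_r(z')-\frac12\ge\frac12+\sum_{j=1}^{\ell(x)}\underline c_j(x).\tag{10}$$

Fix $r\in[R]$ with $A_r$ nonempty; the other indices have $\beta_r=\infty$ and contribute nothing. By Eqs. (2) and (10), for $x\in A_r$,

$$9^ru(x-\Delta_r)\le\underline c_r(x)\le v.$$

Letting $x\downarrow\beta_r$ gives $9^ru(\beta_r-\Delta_r)\le v$. The same display bounds the part of the $r$-th term of Eq. (9) over $A_r$ by $\int_{A_r}\underline c_r\,g\,dP$.

It remains to treat the strip $[\beta_r-\Delta_r/2,\beta_r]$ when $\beta_r$ is finite. Let $I$ be the cell containing $\beta_r$. On the nonempty set $A_r\cap I$, monotonicity of $c_r$ within the cell gives $c_r(\beta_r)\le\underline c_r\le v$. In particular $c_r(\beta_r)$ is finite, so $P([\beta_r,I^+))>0$, and

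$$\int_{A_r}\underline c_r\,g\,dP\ge g(\beta_r)\,c_r(\beta_r)\,P([\beta_r,I^+))=9^rg(\beta_r)\,w(I).$$

The strip is contained in $\tilde I$, and on it $u(x-\Delta_r/2)g(x)\le\bar u(I^--\Delta_r)g(\beta_r)$. So the strip also contributes at most $\int_{A_r}\underline c_r\,g\,dP$. Summing over $r$ and using Eq. (10) proves Eq. (9). □

**Proof of Lemma 4:** Call a raise at rung $r$ *harmful* if the incumbent has mean $x\ge\beta_r-\Delta_r/2$. Call the run *sound* until it becomes irregular or makes a harmful raise.

*Step 1: a sound run keeps its incumbents long enough.* In a regular run, a raise that is not harmful uses the value $\hat x+2\varepsilon_r\le x+3\varepsilon_r<\beta_r$. Since $\beta_1\le\dots\le\beta_R$, a sound run has $b_j\le\beta_j$ for all $j$. If $r\le\ell(x)$, then $\hat x+2\varepsilon_r>x\ge\beta_r\ge b_r$, so the incumbent is not dismissed at rung $r$. By (R2), any search to replace it that begins while the run is sound has

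$$a(y)\le a_{\ell(x)}.\tag{11}$$

If $\ell(x)=R$, there is no such search.

*Step 2: the potential.* Let $t_i$ be the phase of the $i$-th switch of the run, and $x_i$ the mean of the arm selected. Let $\chi_i$ indicate that this switch occurs, that $t_i\le m$, and that the run is sound at the start of phase $t_i$. By Eqs. (3) and (11) and the monotonicity of $\Omega_V$,

$$\mathbb E[\chi_{i+1}\gamma^{t_{i+1}}V(x_{i+1})]\le\mathbb E[\chi_i\gamma^{t_i}\omega_{\ell(x_i)}]=\mathbb E\big[\chi_i\gamma^{t_i}\big(V(x_i)-d(x_i)\big)\big].$$

Summing over $i$ and using $\gamma^m\ge1/4$ gives

$$\mathbb E\sum_i\chi_i\,d(x_i)\le4v.\tag{12}$$

Since $d\ge1/2$, the run makes $B$ switches while sound with probability at most $8v/B$.

*Step 3: harmful raises are rare.* Let $D_s$ be the exposure including phase $s$. By Lemma 6(ii), the probability that soundness is lost through a harmful raise is at most

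$$\frac1B\sum_{r=1}^R9^r\,\mathbb E\sum_i\chi_i\mathbf 1\{x_i\ge\beta_r-\Delta_r/2\}\Big(6u(x_i-\Delta_r/2)+\frac{15L}{D_{t_i}(x_i)}\Big).\tag{13}$$

Let $\mathcal S$ be the set of search phases $s\le m$ that start while the run is sound. The event $\{s\in\mathcal S\}$, the threshold $y_s$ and the function $D_s$ are determined before phase $s$. So for every measurable $f\ge0$,

$$\mathbb E\sum_i\chi_if(x_i)=\int fg\,dP,\qquad g(x)=\mathbb E\sum_{s\in\mathcal S}\bar\Phi(y_s-x).$$

The function $g$ is bounded and nondecreasing. By Eqs. (9) and (12), the terms involving $u$ in Eq. (13) total at most $48v/B$. In the same way, for any $z$,

$$\mathbb E\sum_i\frac{\chi_i\mathbf 1\{x_i\ge z\}}{D_{t_i}(x_i)}=\int_{x\ge z}\mathbb E\sum_{s\in\mathcal S}\frac{\bar\Phi(y_s-x)}{D_s(x)}\,P(dx)\le(1+\log m)\,u(z).$$

The inequality holds because the numerators are increments of $D_s(x)$, which starts at $1$ and stays at most $m$. By Lemma 7, the terms involving $D$ in Eq. (13) total at most $15L(1+\log m)Rv/B$.

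If the run ends within $m$ phases, it either makes $B$ switches while sound, loses soundness through a harmful raise, or becomes irregular. Adding the three probabilities proves the lemma. □

## B Proof of Theorem 2

Rescale so that $P=\mathcal N(0,1)$, and let $Z=\sqrt\rho\,Y$. Then $\theta$ and $Z$ are standard Gaussians with correlation $\sqrt\rho$. Constants may depend on the fixed parameters, but not on $m$. By Lemma 1, it suffices to find the polynomial order of $\mathbb E[U+S]$.

### B.1 Part (a)

The upper bound follows from part (c). For the lower bound we use Gaussian hypercontractivity [Nelson, 1973] in its two-function form: if $p,q>1$ and $(p-1)(q-1)\ge\rho$, then $\mathbb E[f(\theta)\phi(Z)]\le\|f(\theta)\|_p\|\phi(Z)\|_q$.

Let $k=1-\rho$, $p=1/k$, $q=1+k$, $f=\bar u^{-k}$ and $A=\log(1+m)$. Then $(p-1)(q-1)=\rho$ and $\|f(\theta)\|_p=A^k$. For any policy, Eq. (6) and the weighted AM–GM inequality give

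$$\mathbb E[f(\theta_s)\mathbf 1\{J_s=s\}\mid\mathcal G_s]\le A^k\alpha_s^{\frac1{1+k}}=\big(\alpha_sf(X_s)\big)^{\frac1{1+k}}\big(A^{1+k}\bar u(X_s)\big)^{\frac k{1+k}}\le\alpha_sf(X_s)+A^{1+k}\bar u(X_s).$$

Hence $\mathbb Ef(X_{s+1})\le\mathbb Ef(X_s)+A^{1+k}\mathbb E\bar u(X_s)$. Put $\bar U=1+\mathbb EU=\sum_{s\le m}\mathbb E\bar u(X_s)$. Since $\mathbb Ef(X_1)\le A^k$, we get $\mathbb Ef(X_s)\le2A^{1+k}\bar U$ for all $s\le m$. By Jensen's inequality,

$$\bar U\ge\sum_{s\le m}\big(\mathbb Ef(X_s)\big)^{-1/k}\ge m\,(2A^{1+k}\bar U)^{-1/k}.$$

So $\bar U\ge m^{k/(1+k)}/(2A)$, and $k/(1+k)=1-1/(2-\rho)$. □

### B.2 Part (b)

Fix $\delta>0$, and set $x_0=(1+\delta)\sqrt{2\rho\log m}$ and $z=(\log m)^{1/4}$. Call arm $i$ *typical* if its posterior mean at the end of phase $i$ lies in $[-x_0,x_0]$. Arm $0$ is typical by convention. For each $j\le n$, the posterior mean after $j$ pulls is a centred Gaussian of variance at most $\rho$. So all arms are typical with probability $1-o(1)$.

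Let $N'$ count the typical arms that are pulled at least once as incumbent. Follow the posterior mean $\bar\mu$ of the current incumbent through every pull and decision. It has martingale increments at pulls, and it cannot decrease at decisions. The function $\psi(x)=\max(x+x_0,0)^2$ is convex and nondecreasing, so $\psi(\bar\mu)$ is a submartingale.

At the first pull of a typical arm as incumbent, $\bar\mu\ge-x_0$. The arm has had at most $n$ pulls, so the increment of $\bar\mu$ is a centred Gaussian whose variance is at least a constant $\zeta^2>0$. The conditional expected increase of $\psi(\bar\mu)$ is then at least $\zeta^2/2$. By Jensen's inequality, the final expectation of $\psi(\bar\mu)$ is at most $\mathbb E(x_0+\max_{i\le m}|\theta_i|)^2=O(\log m)$. Hence $\mathbb EN'=O(\log m)$.

Until its first pull as incumbent, a typical incumbent has a Gaussian posterior with mean at most $x_0$ and variance at most $1$. Apply this just before each such first pull, and at the start of phase $s$ if the current incumbent has had no such pull. Uniformly in $s$,

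$$\mathbb P(X_s>x_0+z)\le o(1)+(\mathbb EN'+1)\bar\Phi(z)=o(1).$$

So for large $m$, $\mathbb EU\ge\frac m2\bar\Phi(x_0+z)=m^{1-\rho(1+\delta)^2-o(1)}$. Let $\delta\to0$. □

### B.3 Part (c)

Under the prior of $\pi_\kappa$, the posterior mean of a challenger is $\sqrt\eta\,Z$. Continue the policy beyond phase $m$, and let $W_1,W_2,\dots$ be the estimates of its successive incumbents. They form the Markov chain

$$W_{i+1}=\sqrt\rho\,Z_i+\zeta\xi_i,\qquad\zeta^2=1-\rho+O(\log^{-2}m).$$

Here $Z_i$ is a standard Gaussian conditioned to exceed $W_i/\sqrt\eta$, $Z_0$ is unconditioned, and each $\xi_i$ is a fresh standard Gaussian. For large $m$, with probability at least $1-1/m$, the first $m+1$ estimates are all within $1$ of the true means. Set

$$\varphi=\sqrt{\rho/\eta}<1,\qquad h=\frac{1-\varphi^2}{1-\rho},\qquad x_*=\sqrt{2\eta\log m}.$$

Then $h\eta=1-\frac{1-\eta}{1-\rho}\in(0,1)$. We must show that $\mathbb E[U+S]=m^{\max(h\eta,\,1-\eta)+o(1)}$.

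*Step 1: moments.* Fix $g\in(0,h)$ and let $f(w)=e^{gw^2/2}$. For large $m$, a Gaussian integral gives

$$\mathbb E[f(W_{i+1})\mid W_i,Z_i]\le Ce^{g'Z_i^2/2},\qquad g'=\frac{g\rho}{1-g\zeta^2}.$$

The ratio $g'/(g\eta)$ tends to $\varphi^2/(1-g(1-\rho))<1$. So $g'\le bg\eta<1$ for a constant $b<1$. The standard bounds on Mills' ratio give $\mathbb E[e^{g'Z^2/2}\mid Z>z]\le Ce^{g'z^2/2}$ for all real $z$. Hence $\mathbb E[f(W_{i+1})\mid W_i]\le Cf(W_i)^b$, and also $\mathbb Ef(W_1)\le C$. By Jensen's inequality,

$$\sup_i\mathbb Ef(W_i)\le C.\tag{14}$$

Let $\bar W_i$ be $W_i$ clipped to $[0,x_*]$. For every real $p$, Eq. (14) implies

$$\mathbb Ee^{p\bar W_i^2/2}\le C\max(1,m^{(p-g)\eta}).\tag{15}$$

*Step 2: the number of incumbents.* We have $W_{i+1}\ge\varphi W_i+\zeta\xi_i$. With $J=\lceil\log m\rceil$, it follows that

$$W_{i+J}\ge\varphi^{J-1}\sqrt\rho\,Z_i+\zeta\sum_{j=0}^{J-1}\varphi^{J-1-j}\xi_{i+j}.$$

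Given the history up to $W_i$, the first term is nonnegative with probability at least $1/2$. The second is an independent centred Gaussian of variance $(1+o(1))/h$. So $W_{i+J}>x_*$ with conditional probability at least $m^{-h\eta-o(1)}$.

An incumbent with such an estimate survives $m$ phases with probability at least $1-m\bar\Phi(\sqrt{2\log m})\ge1/2$. Apply this to consecutive blocks of $J+1$ incumbents. With probability at least $1-1/m$, the first $m$ phases involve at most $N_+=m^{h\eta+o(1)}$ incumbents, where $N_+$ is deterministic.

*Step 3: upper bound.* Let $H_i$ be the number of phases for which the $i$-th incumbent is held, capped at $m$. Gaussian tail bounds give

$$\mathbb E[H_i\mid W_i]\le m^{o(1)}e^{\bar W_i^2/(2\eta)},\qquad\bar\Phi(W_i-1)\le m^{o(1)}e^{-\bar W_i^2/2}.$$

Outside an event of probability $2/m$, we have $U+S\le\sum_{i\le N_+}\big(1+H_i\bar\Phi(W_i-1)\big)$. By Eq. (15) with $p=1/\eta-1$,

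$$\mathbb E[U+S]\le m^{h\eta+o(1)}\max(1,m^{1-\eta-g\eta}).$$

Letting $g\uparrow h$ gives the upper bound.

*Step 4: lower bound.* Fix a small $\delta>0$. Eq. (15) with $p=1/\eta$ gives $\mathbb EH_i\le m^{1-g\eta+o(1)}$. By Markov's inequality, $S\ge\lfloor m^{g\eta-\delta}\rfloor$ with probability $1-o(1)$.

Next, for $g$ close enough to $h$, Eq. (14) gives

$$\mathbb P\Big(\max_{i\le N_+}W_i>(1+\delta)x_*\Big)\le CN_+\,m^{-g\eta(1+\delta)^2}=o(1).$$

So with probability $1-o(1)$,

$$U\ge m\,\bar\Phi\big((1+\delta)x_*+1\big)=m^{1-\eta(1+\delta)^2-o(1)}.$$

Letting $g\uparrow h$ and then $\delta\to0$ gives the matching lower bound.

Finally, $\eta$ increases from $\rho$ to $1/\rho$ as $\kappa$ increases from $1$ to $\infty$. The value $\eta=1/(2-\rho)$ lies in $(\rho,1)$, and there both terms of the minimum in (c) equal $1/(2-\rho)$. □
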